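# A Self-Play Posterior for Offline Reinforcement Learning and the Minimax Price of Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline reinforcement learning (RL) with general function approximation usually involve two classes. A candidate class $\mathcal F$ contains the optimal $Q$-function, and a critic class $\mathcal G$ contains the Bellman backups of the candidates. With concentrability coefficient $C$, the standard bound asks for $C\ln(|\mathcal F||\mathcal G|)/\epsilon^2$ samples to find an $\epsilon$-optimal policy. This work shows that the critic class is much cheaper than that. For transitions logged by a behavior policy, the minimax sample complexity is

$$\frac{C\ln|\mathcal F|}{\epsilon^2}+\min\Big\{\frac{C^{3/2}}{\epsilon},\frac{C}{\epsilon^2}\Big\}\ln|\mathcal G|,$$

up to factors polynomial in the horizon and in an iterated logarithm. The upper bound is attained by a conditional posterior whose critics are generated by self-play among the candidates. It needs no knowledge of $C$ and tolerates misspecification. The lower bound holds once $C$ and the horizon exceed a constant multiple of $\ln\ln|\mathcal G|$. To our knowledge, this is the first guarantee under concentrability and completeness in which the critic class drops out of the leading term.

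## 1. Introduction

Offline RL learns a policy from logged transitions, with no further access to the environment. In large state spaces, one usually searches a class $\mathcal F$ for a function that nearly satisfies the Bellman optimality equation. The same task arises in validation, where $\mathcal F$ is a short list of value functions produced by different training runs.

The Bellman error of a candidate cannot be read off the data, because its squared temporal difference also contains the variance of the next-state value. The classical remedy regresses each candidate's targets on a critic class $\mathcal G$ and subtracts the loss of the fit (Antos et al., 2008). Suppose that $\mathcal G$ contains the backups of all candidates, which is called completeness, and that the data cover every policy up to a density ratio $C$. Then order $C\ln(|\mathcal F||\mathcal G|)/\epsilon^2$ samples suffice, up to horizon factors (Chen & Jiang, 2019).

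This bound treats the two classes alike, although their sizes can be very different. The class $\mathcal F$ needs one good function, while $\mathcal G$ must express how the unknown dynamics act on every candidate. Choosing among ten value functions may therefore require a nonparametric critic, whose slow rate the choice inherits. Some dependence on $\mathcal G$ is unavoidable, since realizability and concentrability alone do not permit sample-efficient learning (Foster et al., 2022). That result does not say how the dependence scales with the accuracy or the coverage. To our knowledge, the minimax sample complexity in terms of both classes has remained unknown.

We determine it using the two components of the Markov game algorithm of Xiong et al. (2022). The first is a posterior whose likelihood is divided by an average over critics, which cancels the unwanted variance. The second is a booster agent, which consults another member of $\mathcal F$ to expose the weakness of the main agent's choice. Their booster chooses an opposing policy. Ours chooses the critics that enter the denominator. The results are as follows.

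- **Upper bound.** The critic class contributes $C^{3/2}\ln|\mathcal G|/n$ to the suboptimality, where $n$ is the sample size. The $n^{-1/2}$ term depends only on the prior mass and the Bellman error of one good candidate. The classical guarantee holds simultaneously.
- **Lower bound.** Each term of the rate is necessary, including the exponent $3/2$ of $C$. The hard instances for the critic term have two actions and two candidates.
- **Role of the data.** If the data need not come from a policy and their successors need not be covered, the classical rate cannot be improved.
- **Nonparametric classes.** For entropy exponents $a\le b$ of the two classes, the rate improves from $n^{-1/(2+b)}$ to $n^{-1/(2+a)}+n^{-1/(1+b)}$.

These results are statistical. The algorithm solves one regression per step and pair of candidates, and we make no claim of computational efficiency. We also do not determine the optimal power of the horizon.

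### 1.1 Related Works

Offline RL under completeness goes back to Munos & Szepesvári (2008) and Antos et al. (2008). The two-class bound of Chen & Jiang (2019) was refined in its horizon dependence by Xie & Jiang (2020). Duan et al. (2021) and, for policy evaluation, Uehara et al. (2021) use localized complexities. Model selection is studied by Farahmand & Szepesvári (2011), Lee et al. (2022) and Zitovsky et al. (2023). These guarantees for the Bellman error include the cost of estimating the backups at the ordinary regression rate.

Completeness can be dropped under stronger conditions, such as the pushforward coverage of Xie & Jiang (2021) or the elliptic dynamics of Mou (2026). Under concentrability alone it cannot, as shown by Foster et al. (2022) and, for policy evaluation, by Jia et al. (2024). Liu et al. (2026) study $Q^*$-approximation under partial coverage, which we do not consider.

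Several of our tools have earlier sources. The normalized likelihood is due to Dann et al. (2021), and Nguyen-Tang & Arora (2023) use posterior sampling offline. Xiong et al. (2022) credit the asymmetric two-agent design to Jin et al. (2021) and Huang et al. (2021). Pairwise comparison of value functions appears in Xie & Jiang (2021), and posteriors built from pairwise tests appear in Baraud & Birgé (2020). Learning test functions on a separate sample resembles split-sample instrumental variables (Angrist & Krueger, 1995). Backing up a difference of value functions is the variance-reduction device of Sidford et al. (2018). Our regression is a minimum-distance estimator in the style of Yatracos (1985), and related noise-dependent bounds are given by Foster & Krishnamurthy (2021) and Li & Jun (2025).

The lower bound hides state types behind random labels, as in Foster et al. (2022). It exploits the gap between true and aggregated dynamics studied by Jia et al. (2024). The critic class is kept small by a soft-covering argument (Wyner, 1975; Han & Verdú, 1993).

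## 2. Problem Formulation

Consider an episodic Markov decision process (MDP) with horizon $H$, a measurable state space for each step, and finitely many actions. At step $h$, a state-action pair $z=(x,a)$ produces a random reward $r$ and a next state $x'$. The initial distribution and the dynamics are unknown. We write $\lesssim$ for inequality up to a universal constant.

**Policies and Value Functions.** Policies are Markov and may be randomized. Let $v(\pi)$ be the expected total reward of $\pi$, let $\pi^*$ be optimal, and let $Q^*$ be the optimal action-value function.

**Data.** The learner receives $2n$ i.i.d. records. Each record contains one tuple $(z,r,x')$ for each step $h$, in which $z\sim\mu_h$ and $(r,x')$ is drawn from the MDP given $z$. The distributions $\mu_h$ are unknown, and $\|\cdot\|_{p,h}$ denotes the norm of $L_p(\mu_h)$. The upper bound allows any dependence within a record, so it covers whole trajectories. The lower bounds use independent tuples, as in the model of Chen & Jiang (2019).

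**Performance Metric.** The suboptimality of a policy is $\mathrm{Sub}(\pi)=v(\pi^*)-v(\pi)$.

### 2.1 Function Approximation

The learner is given a countable class $\mathcal F$ of candidates $f=(f^1,\dots,f^H)$, a prior $p_0$ on $\mathcal F$, and critic classes $\mathcal G_h$ with $|\mathcal G_h|\le N_G$. Put $\kappa_G=\ln N_G$. When $|\mathcal F|\le N_F$, put $\kappa_F=\ln N_F$.

Let $\pi_f$ be greedy for $f$, and set $V_f^h(x)=\max_a f^h(x,a)$ and $V_f^{H+1}=0$. The backup, the Bellman residual and the Bellman error are

$$(\mathcal T_hf)(z)=\mathbb E\big[r+V_f^{h+1}(x')\mid z\big],\qquad \mathcal E_h(f)=f^h-\mathcal T_hf,\qquad \mathcal B(f)=\max_h\|\mathcal E_h(f)\|_{2,h}^2 .$$

**Assumption 1 (Boundedness).** Rewards are nonnegative and sum to at most $1$ along every path. Candidates take values in $[0,1]$, and critics take values in $[0,2]$.

**Assumption 2 (Completeness).** There is $\xi\in[0,2]$ such that, for every $f\in\mathcal F$ and every $h$, some $g\in\mathcal G_h$ satisfies $\|g-\mathcal T_hf\|_\infty\le\xi$.

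**Assumption 3 (Concentrability).** For every policy $\pi$ and step $k$, the law of $z_k$ has density at most $C$ with respect to $\mu_k$ in both of the following cases:

1. $\pi$ is run from the initial distribution;
2. $z_h\sim\mu_h$ at some step $h<k$, and $\pi$ is run afterwards.

Part 1 is the usual all-policy condition. Part 2 follows from Part 1 whenever the $\mu_h$ are the occupancy measures of a behavior policy or a mixture of policies. Indeed, switching from a behavior policy to $\pi$ after step $h$ defines another policy.

We call an instance *realizable* if $Q^*\in\mathcal F$. The upper bound does not require this.

## 3. Algorithm

### 3.1 Overview

A *challenge* to a candidate $f$ is a pair $(h,w)$, where $w$ is a function of $z$ with $|w|\le2$. It asserts that $f^h-w$ predicts the step-$h$ targets of $f$ better than $f^h$ does. The booster agent uses half of the data to prepare a distribution $q_f$ over challenges for each $f$. The main agent evaluates these challenges on the other half and samples a candidate that withstands them.

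**Algorithm 1: Conditional Posterior Sampling with Self-Play Critics**

1. Split the records into halves $S_1$ and $S_2$, each of size $n$.
2. Booster agent: use $S_1$ to construct $q_f$ for every $f\in\mathcal F$.
3. Main agent: use $S_2$ to form the posterior (3.1).
4. Draw $\hat f$ from this posterior and return $\pi_{\hat f}$.

### 3.2 The Main Agent

**Likelihood.** Summing over the step-$h$ tuples of $S_2$, define

$$L^h(g,f)=\sum_{(z,r,x')}\big(g(z)-r-V_f^{h+1}(x')\big)^2 .$$

Different candidates have different targets, so their losses are not comparable. We therefore compare the loss of $f$ with the losses of its challengers on the same targets.

**Posterior Distribution.** With $\eta=1/72$, set

$$\hat p(f)\propto\frac{p_0(f)}{W(f)},\qquad W(f)=\mathbb E_{(h,w)\sim q_f}\ \frac{\exp\big(-\eta L^h(f^h-w,f)\big)}{\exp\big(-\eta L^h(f^h,f)\big)}. \tag{3.1}$$

This is the normalization of Dann et al. (2021) and Xiong et al. (2022), with an average over steps in place of their product. Their optimistic factor is not needed, since there is no exploration. The essential change is that the distribution of critics is learned and depends on $f$.

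### 3.3 The Booster Agent

**Regression on Differences.** For a candidate $f$ and a rival $f'\in\mathcal F$, consider the target

$$Y=V_f^{h+1}(x')-V_{f'}^{h+1}(x'),\qquad D^h_{f,f'}:=\mathbb E[Y\mid z]=\mathcal T_hf-\mathcal T_hf'.$$

Let $\mathcal D_h=\{g-g':g,g'\in\mathcal G_h\}$ and $\mathcal S_h=\{\operatorname{sign}(D-D'):D,D'\in\mathcal D_h\}$. Write $\mathbb E_n$ for the average over the step-$h$ tuples of $S_1$. The booster computes

$$\widehat D^h_{f,f'}\in\arg\min_{D\in\mathcal D_h}\ \max_{s\in\mathcal S_h}\big|\mathbb E_n\big[s(z)(Y-D(z))\big]\big|. \tag{3.2}$$

If $f'$ satisfies the Bellman equation, then $\mathcal T_hf=f'^h+D^h_{f,f'}$. Each rival thus proposes an estimate of the residual of $f$:

$$U^h_{f,f'}=f^h-f'^h-\widehat D^h_{f,f'}.$$

**Distribution of Challenges.** Let $m=1+\lceil\log_2n\rceil$, and let $\operatorname{clip}_\tau$ denote truncation to $[-\tau,\tau]$. To sample from $q_f$, draw $h$ uniformly from $\{1,\dots,H\}$. Then choose one of the following, each with probability $1/3$.

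- *Null challenge:* $w=0$.
- *Plain challenge:* $w=f^h-g$, with $g$ uniform on $\mathcal G_h$.
- *Self-play challenge:* $w=\operatorname{clip}_\tau(U^h_{f,f'})$, with $f'\sim p_0$ and $\tau$ uniform on $\{1,2^{-1},\dots,2^{1-m}\}$.

Neither agent uses $C$, $\xi$ or a confidence level.

## 4. Sketch of the Main Ideas

### 4.1 Value-Decomposition Lemmas

The first lemma reduces suboptimality to residuals; see Xie & Jiang (2020). The second is a standard error-propagation bound, and it is the only place where Part 2 of Assumption 3 is used.

**Lemma 1.** For every $f\in\mathcal F$,
$$\mathrm{Sub}(\pi_f)\le\sum_{h=1}^H\Big(\mathbb E_{\pi_f}|\mathcal E_h(f)(z_h)|+\mathbb E_{\pi^*}|\mathcal E_h(f)(z_h)|\Big).$$

**Lemma 2.** Let $\sigma_h(f,f')^2=\mathbb E[Y^2]$, where $Y$ is the target of Section 3.3 for a step-$h$ tuple. Then
$$\sigma_h(f,f')\le H\sqrt C\Big(\sqrt{\mathcal B(f)}+\sqrt{\mathcal B(f')}\Big).$$

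### 4.2 Accuracy of the Booster Agent

By Lemma 2, the regression (3.2) has little noise when both candidates have small Bellman error. Its error shrinks with that noise.

**Lemma 3.** Fix $f,f',h$ and $\delta'\in(0,1)$, and put $t=\ln(3N_G^4/\delta')$. With probability at least $1-\delta'$,
$$\big\|\widehat D^h_{f,f'}-D^h_{f,f'}\big\|_{1,h}\lesssim\sigma_h(f,f')\sqrt{\frac tn}+\frac tn+\xi .$$

The noise is small only on average, so the guarantee is in $L_1$. Clipping the self-play challenges makes them insensitive to rare large errors.

### 4.3 Connection to the Likelihood

Put $\iota=\ln(3Hm)$. For $\delta\in(0,1]$, define

$$\ell=\min_{f\in\mathcal F}\Big\{\ln\frac1{p_0(f)}+n\mathcal B(f)\Big\}+\iota+\ln\frac1\delta,\qquad \kappa=\ell+\kappa_G, \tag{4.1}$$

and let $\bar f$ attain the minimum. For a realizable instance, the minimum is at most $\ln(1/p_0(Q^*))$. Define the strength of a challenge by

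$$\Gamma_h(f,w)=\mathbb E_{\mu_h}\big[2w\,\mathcal E_h(f)-\tfrac32w^2\big].$$

The posterior rules out strong challenges, at a cost determined by their mass under $q_f$.

**Lemma 4.** Let $B\subseteq\mathcal F$ be a random set determined by $S_1$, with $\mathbb P(f\in B)\le e^{-2\ell}/3$ for each $f$. With probability at least $1-3\delta$, we have $\hat f\notin B$, and every challenge in the support of $q_{\hat f}$ satisfies
$$\eta n\,\Gamma_h(\hat f,w)\le2\ell+\ln\frac1{q_{\hat f}(h,w)} .$$

### 4.4 Origin of the Rate

Ignore $H$ and $\xi$ for the moment. Plain challenges give $\mathcal B(\hat f)\lesssim\kappa/n$, which is the classical guarantee. Lemma 2 then gives $\sigma_h(\hat f,\bar f)\lesssim\sqrt{C\kappa/n}$. By Lemma 3, the regression against $\bar f$ has $L_1$ error of order $\sqrt C\,\kappa/n$.

The resulting self-play challenge has mass at least $p_0(\bar f)/(3Hm)$, however large the critic class is. Lemma 4 therefore charges only $\ell$ for it. Transferring the $L_1$ error from the data to a policy costs a further factor $C$, which gives $C^{3/2}\kappa/n$.

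## 5. Main Results

### 5.1 Theoretical Guarantee

Define the minimax risk
$$\mathfrak R=\sup_{\mathcal F,\mathcal G}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Sub}(\hat\pi).$$
The outer supremum is over state and action spaces and over classes with $|\mathcal F|\le N_F$ and $|\mathcal G_h|\le N_G$. The inner one is over realizable instances with independent tuples, generated by a behavior policy, that satisfy Assumptions 1–3 with $\xi=0$.

**Theorem 1 (Minimax risk).** Let $2\le N_F\le N_G$, $\kappa_G\ge16$ and $J=\lceil\log_2\kappa_G\rceil$. Suppose that $H\ge J+3$ and $C\ge44J$. For $n\ge1$, put
$$\varrho=\min\left\{1,\ \sqrt{\frac{C\kappa_F}n}+\min\Big\{\sqrt{\frac{C\kappa_G}n},\ \frac{C^{3/2}\kappa_G}n\Big\}\right\}.$$
Then
$$J^{-3/2}\varrho\ \lesssim\ \mathfrak R\ \lesssim\ H^2\iota\,\varrho .$$

At $H=J+3$, the two sides differ by a polynomial in $\ln\ln N_G$ and $\ln\ln n$. Theorem 1 follows from Theorems 2 and 3 below. The upper bound holds without its restrictions on $H$ and $C$.

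**Theorem 2 (Upper bound).** Under Assumptions 1–3, with probability at least $1-3\delta$, Algorithm 1 satisfies both

$$\mathrm{Sub}(\pi_{\hat f})\lesssim H\sqrt C\Big(\sqrt{\frac\kappa n}+\xi\Big) \tag{5.1}$$

and

$$\mathrm{Sub}(\pi_{\hat f})\lesssim H\sqrt{\frac{C\ell}n}+H^2C^{3/2}\Big(\frac\kappa n+\xi\Big). \tag{5.2}$$

Both bounds also hold in expectation, with $\delta=1$ in (4.1).

### 5.2 Lower Bounds

**Theorem 3 (Lower bound).** Under the conditions of Theorem 1, put $K=C/(11J)$. Then
$$\mathfrak R\gtrsim\min\Big\{1,\sqrt{\frac{C\kappa_F}n}\Big\}\qquad\text{and}\qquad \mathfrak R\ge\frac1{768}\min\Big\{1,\sqrt{\frac{K\kappa_G}n},\frac{K^{3/2}\kappa_G}n\Big\}.$$
The second bound already holds with $|\mathcal F|=2$.

The first bound is the familiar one for contextual bandits. For the second, we build an MDP in which the wrong candidate has a small residual whose sign is set by an unknown member of the critic class. A few noisy states mask that sign. They are overrepresented in the data, and the critic class does not identify them. The construction uses the coverage factor once at the first decision and once after the noisy states, on different paths, so the two factors do not multiply.

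A variant shows that Part 2 of Assumption 3 cannot be removed.

**Proposition 1 (Uncovered successors).** Let $H\ge4$, $C\ge32$ and $\kappa_G\ge16$. Suppose that the $\mu_h$ may be arbitrary distributions satisfying only Part 1 of Assumption 3. Then, even with $|\mathcal F|=2$, the minimax risk is at least a universal constant times $\min\{1,\sqrt{C\kappa_G/n}\}$ for every $n$.

### 5.3 Interpretation of the Theorems

Up to the factors in Theorem 1, there are three nontrivial regimes.

| Sample size | Minimax risk |
|---|---|
| $C\kappa_G\le n\le C^2\kappa_G$ | $\sqrt{C\kappa_G/n}$ |
| $C^2\kappa_G\le n\le C^2\kappa_G^2/\kappa_F$ | $C^{3/2}\kappa_G/n$ |
| $n\ge C^2\kappa_G^2/\kappa_F$ | $\sqrt{C\kappa_F/n}$ |

The classical bound is tight in the first regime. In the last, it is too large by a factor $\sqrt{\kappa_G/\kappa_F}$.

Theorem 2 is also useful when one complete class serves as both candidates and critics. With a nonuniform prior, its leading term involves only $\ln(1/p_0(Q^*))$. The complexity in Xiong et al. (2022), in their online setting, is instead a worst case over all backups.

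**Corollary 1 (Selection with linear backups).** Let Assumptions 1 and 3 hold. Suppose that $Q^*$ is one of $N$ candidates, and that their backups at each step lie in a known $d$-dimensional space of bounded functions. With suitable critic classes and a uniform prior,
$$\mathbb E\,\mathrm{Sub}(\pi_{\hat f})\lesssim H\sqrt{\frac{C(\ln N+\iota)}n}+\frac{H^2C^{3/2}\big(d\ln(5n)+\ln N+\iota\big)}n .$$

The dimension enters as $d/n$, compared with $\sqrt{d/n}$ in the classical bound.

**Corollary 2 (Nonparametric classes).** Let $Q^*$ belong to a class $\mathcal Q$ whose step-$h$ backups lie in a class $\mathcal K_h$, and let Assumptions 1 and 3 hold for these classes. Suppose that their sup-norm metric entropies at scale $\epsilon$ are $O(\epsilon^{-a})$ and $O(\epsilon^{-b})$, with $a,b>0$. For fixed $H$ and $C$, Algorithm 1 run on suitable nets satisfies
$$\mathbb E\,\mathrm{Sub}(\pi_{\hat f})=O\big(n^{-1/(2+a)}+n^{-1/(1+b)}\big).$$

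Thus the regression rate $n^{-1/(2+a)}$ is attained whenever $b\le a+1$. The classical analysis requires $b\le a$.

## 6. Conclusion

We determined how the sample complexity of offline RL depends jointly on the candidate class, the critic class, the coverage and the accuracy. Self-play lets a conditional posterior obtain accurate critics from rival candidates, so completeness costs order $1/\epsilon$ samples rather than $1/\epsilon^2$.

The optimal horizon dependence remains open, as does the case where $C$ or $H$ is below a multiple of $\ln\ln N_G$. Our lower bound on the critic term uses independent tuples, and whole trajectories may allow a smaller power of $C$.

## Appendix A. Proof of the Value-Decomposition Lemmas

**Proof of Lemma 1.** For any policy $\pi$, the inequality $f^h(z_h)\le V_f^h(x_h)$ and telescoping give
$$\sum_h\mathbb E_\pi\,\mathcal E_h(f)(z_h)=\sum_h\mathbb E_\pi\big[f^h(z_h)-r_h-V_f^{h+1}(x_{h+1})\big]\le\mathbb E\,V_f^1(x_1)-v(\pi).$$
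Equality holds for $\pi=\pi_f$. Comparing this equality with the inequality for $\pi^*$ yields
$$\mathrm{Sub}(\pi_f)\le\sum_h\big(\mathbb E_{\pi_f}\mathcal E_h(f)(z_h)-\mathbb E_{\pi^*}\mathcal E_h(f)(z_h)\big).\qquad\square$$

**Proof of Lemma 2.** The claim is trivial for $h=H$, so let $h<H$. Put $b^k=f^k-f'^k$ and $b^{H+1}=0$. Let $\tilde\pi$ choose an action maximizing $|b^k(x,\cdot)|$ at each step $k$. Then
$$|V_f^k(x)-V_{f'}^k(x)|\le|b^k(x,\tilde\pi_k(x))|.$$
Start from $z_h\sim\mu_h$, follow $\tilde\pi$, and let $\nu_k$ be the law of $z_k$ for $k>h$. The last display gives $\sigma_h(f,f')\le\|b^{h+1}\|_{L_2(\nu_{h+1})}$.

Next,
$$b^k=\mathcal E_k(f)-\mathcal E_k(f')+\mathbb E\big[V_f^{k+1}(x')-V_{f'}^{k+1}(x')\mid z\big].$$
The triangle inequality, Jensen's inequality and Part 2 of Assumption 3 imply
$$\|b^k\|_{L_2(\nu_k)}\le\sqrt{C\mathcal B(f)}+\sqrt{C\mathcal B(f')}+\|b^{k+1}\|_{L_2(\nu_{k+1})}.$$
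Iterating over $k=h+1,\dots,H$ proves the claim. $\square$

## Appendix B. Proof of the Lemmas for the Two Agents

**Proof of Lemma 3.** Abbreviate $D^*=D^h_{f,f'}$, $\widehat D=\widehat D^h_{f,f'}$ and $\sigma=\sigma_h(f,f')$. By Assumption 2, some $D_0\in\mathcal D_h$ satisfies $\|D_0-D^*\|_\infty\le2\xi$.

For each $s\in\mathcal S_h$, the variable $s(z)(Y-D^*(z))$ has mean zero, absolute value at most $2$, and variance at most $\sigma^2$. Since $|\mathcal S_h|\le N_G^4$, Bernstein's inequality shows that, except with probability $2N_G^4e^{-t}$,
$$\max_{s\in\mathcal S_h}\big|\mathbb E_n[s(Y-D^*)]\big|\le\beta:=\sigma\sqrt{\frac{2t}n}+\frac{4t}{3n}.$$
Take $s=\operatorname{sign}(\widehat D-D_0)$. The minimizing property (3.2) gives
$$\mathbb E_n|\widehat D-D_0|=\mathbb E_n[s(Y-D_0)]-\mathbb E_n[s(Y-\widehat D)]\le2\max_{s'\in\mathcal S_h}\big|\mathbb E_n[s'(Y-D_0)]\big|\le2\beta+4\xi .$$

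For each $D\in\mathcal D_h$, the function $|D-D_0|$ takes values in $[0,4]$. If its mean exceeds $32t/n$, the multiplicative Chernoff bound shows that its empirical mean falls below half its mean with probability at most $e^{-t}$. Hence, except with probability $N_G^2e^{-t}$, all $D\in\mathcal D_h$ satisfy
$$\|D-D_0\|_{1,h}\le2\,\mathbb E_n|D-D_0|+32t/n .$$
The two failure probabilities sum to at most $\delta'$. Outside these events,
$$\|\widehat D-D^*\|_{1,h}\le4\beta+32t/n+10\xi.\qquad\square$$

**Proof of Lemma 4.** We bound the numerator and denominator of the posterior separately, following Schwartz (1965).

*Exponential moments.* Condition on $S_1$, which fixes every $q_f$. For a challenge $(h,w)$ and a step-$h$ tuple, let
$$X=\eta\Big(2w(z)\big(f^h(z)-r-V_f^{h+1}(x')\big)-w(z)^2\Big).$$
The ratio in (3.1) equals $\exp(X_1+\dots+X_n)$, where the $X_i$ are independent copies of $X$.

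Both $w$ and the temporal difference are bounded by $2$ in absolute value. Hence $|X|\le6\eta|w|\le1$ and $X^2\le\eta w^2/2$. Using $e^{\pm X}\le1\pm X+X^2$, we obtain

$$\mathbb Ee^{X}\le1+\eta\,\mathbb E_{\mu_h}\big[2w\,\mathcal E_h(f)-\tfrac12w^2\big]\le e^{2\eta\mathcal B(f)},\qquad \mathbb Ee^{-X}\le e^{-\eta\Gamma_h(f,w)}. \tag{B.1}$$

*The normalizing constant.* By (B.1), $\mathbb E\,W(\bar f)\le e^{n\mathcal B(\bar f)}$. Markov's inequality shows that, with probability at least $1-\delta$,
$$Z:=\sum_f\frac{p_0(f)}{W(f)}\ge\delta\,p_0(\bar f)\,e^{-n\mathcal B(\bar f)}\ge e^{-\ell}.$$
For any set $A\subseteq\mathcal F$ determined by $S_1$,

$$\mathbb P\big(\hat f\in A,\ Z\ge e^{-\ell}\big)\le e^{\ell}\,\mathbb E\sum_{f\in A}\frac{p_0(f)}{W(f)}. \tag{B.2}$$

*The exceptional sets.* The null challenges ensure $W(f)\ge1/3$. For $A=B$, the right side of (B.2) is therefore at most $e^{-\ell}\le\delta$.

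Now let $A$ contain those $f$ for which some challenge $(h,w)$ violates the inequality in the lemma. This set is determined by $S_1$. For $f\in A$, keep only that challenge in the average $W(f)$. Then (B.1) gives
$$\mathbb E\big[1/W(f)\mid S_1\big]\le\frac{e^{-\eta n\Gamma_h(f,w)}}{q_f(h,w)}\le e^{-2\ell}.$$
So (B.2) is again at most $\delta$. Adding the three failure probabilities finishes the proof. $\square$

## Appendix C. Proof of Theorem 2

Let $B$ be the set of $f$ for which the conclusion of Lemma 3 fails at some step, with $f'=\bar f$ and $\delta'=e^{-2\ell}/(3H)$. For this choice, $t\lesssim\kappa$. Work on the event of Lemma 4 and write $f=\hat f$. Recall from (4.1) that $\mathcal B(\bar f)\le\ell/n$.

**Step 1: plain challenges.** Fix $h$ and choose $g\in\mathcal G_h$ within $\xi$ of $\mathcal T_hf$. Write $e=\mathcal E_h(f)$ and $w=f^h-g=e+b$, so that $|b|\le\xi$. Pointwise,
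$$2we-\tfrac32w^2=\tfrac12e^2-eb-\tfrac32b^2\ge\tfrac14e^2-\tfrac52\xi^2 .$$
This challenge has mass at least $1/(3HN_G)$, so Lemma 4 gives $\Gamma_h(f,w)\le216\kappa/n$. Therefore

$$\mathcal B(f)\le864\,\kappa/n+10\xi^2. \tag{C.1}$$

Part 1 of Assumption 3 gives $\mathbb E_\pi|\mathcal E_h(f)|\le\sqrt{C\mathcal B(f)}$ for every $\pi$. Together with Lemma 1, this proves (5.1).

**Step 2: accuracy of the regression.** Lemma 2 and (C.1) give
$$\sigma_h(f,\bar f)\lesssim H\sqrt C\big(\sqrt{\kappa/n}+\xi\big).$$
Put $R_h=\widehat D^h_{f,\bar f}-D^h_{f,\bar f}$. Since $f\notin B$, the bound of Lemma 3 applies to $R_h$. Using $2\xi\sqrt{\kappa/n}\le\xi^2+\kappa/n$ and $\xi\le2$, we obtain

$$\|R_h\|_{1,h}\lesssim H\sqrt C\,\big(\kappa/n+\xi\big). \tag{C.2}$$

**Step 3: self-play challenges.** If $C\ell/n>1$, then (5.2) follows from $\mathrm{Sub}\le1$. Otherwise $\tau_*=\sqrt{C\ell/n}$ lies in $[n^{-1/2},1]$, and the grid contains some $\tau\in[\tau_*/2,\tau_*]$.

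Let $U=U^h_{f,\bar f}$ and $w=\operatorname{clip}_\tau(U)$. The definitions give

$$\mathcal E_h(f)=U+\mathcal E_h(\bar f)+R_h. \tag{C.3}$$

Pointwise, $|w|\le\tau$, $w^2\le wU$, and $2w\,\mathcal E_h(\bar f)\ge-\frac14w^2-4\,\mathcal E_h(\bar f)^2$. Hence
$$\Gamma_h(f,w)\ge\tfrac14\,\mathbb E_{\mu_h}[wU]-4\mathcal B(\bar f)-2\tau\|R_h\|_{1,h}.$$
This challenge has mass at least $p_0(\bar f)/(3Hm)\ge e^{-\ell}$. Lemma 4 thus gives $\Gamma_h(f,w)\le216\ell/n$, and consequently

$$\mathbb E_{\mu_h}[wU]\le880\,\ell/n+8\tau\|R_h\|_{1,h}. \tag{C.4}$$

**Step 4: change of measure.** Since $wU=\min\{U^2,\tau|U|\}$, we have $|U|\le\tau+wU/\tau$. For every policy $\pi$, equations (C.3) and (C.4) and Part 1 of Assumption 3 yield
$$\mathbb E_\pi|\mathcal E_h(f)|\le\tau+\frac C\tau\,\mathbb E_{\mu_h}[wU]+\sqrt{C\mathcal B(\bar f)}+C\|R_h\|_{1,h}\lesssim\sqrt{\frac{C\ell}n}+C\|R_h\|_{1,h}.$$
Substituting (C.2) and applying Lemma 1 proves (5.2).

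**Step 5: expectation.** The algorithm does not depend on $\delta$. Since $\iota\ge1$, each bound at level $\delta$ is at most $1+\ln(1/\delta)$ times its value at $\delta=1$. Integrating the tail proves the statements in expectation. $\square$

## Appendix D. Proof of the Lower Bounds

### D.1 Hiding Two Bits of the State

A *template* is a pair of finite MDPs $M_\theta$, $\theta\in\{\pm1\}$, with actions $\{0,1\}$ and given data distributions. Their common states are triples $(c,y,u)$, with a *color* $c$ and bits $y,u\in\{\pm1\}$. Their rewards satisfy Assumption 1. The *visible part* of a tuple is $o=(c,a,r,c')$.

We will hide $y$ with a key from a small set, so that critics can depend on it. We will hide $u$ with an unrestricted key.

**Lemma 5.** Let $\kappa_G\ge16$, and suppose that a template has the following properties for both values of $\theta$.

- **(T1)** The optimal $Q$-function $f_\theta$ of $M_\theta$ depends only on the color and the action. All initial states have one color. At this color, action $(1+\theta)/2$ is better than the other action by $\Delta/2$.
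- **(T2)** In $M_\theta$, the backups of $f_{+1}$ and $f_{-1}$ do not depend on $u$.
- **(T3)** The initial bit $y$ is uniform. In each data tuple, the next bit $y'$ is uniform and independent of $(o,y)$.
- **(T4)** With $\chi_h=\mathbb E\big[(\mathbb E[y\mid o])^2\big]$ for a step-$h$ tuple, $2n\sum_h\chi_h\le\kappa_G/2$.
- **(T5)** If $\mathrm{TV}_h$ is the total variation distance between the two laws of $o$ at step $h$, then $2n\sum_h\mathrm{TV}_h\le1/4$.

Then there are classes with $|\mathcal F|=2$ and $|\mathcal G_h|\le N_G$, and a family of realizable instances with $\xi=0$, on which every algorithm has worst-case expected suboptimality at least $\Delta/8$. These instances inherit Part 1 of Assumption 3 from the template, with the same constant. Their data come from a behavior policy if the template's data do.

**Proof.** *Construction.* Let $S=10(4nH+1)^2$. For keys $\omega,\zeta\in\{\pm1\}^S$, define an MDP $M_{\theta,\omega,\zeta}$ as follows. Whenever the template enters $(c,y,u)$, draw a fresh uniform index $i\in\{1,\dots,S\}$ and display the state
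$$(c,\ i,\ y\omega_i,\ u\zeta_i).$$
Given the keys, the displayed state determines the template state, so this process is an MDP. Transform the data distributions in the same way. A behavior policy of the template becomes a behavior policy of the new MDP.

Under any policy of the new MDP, the template state evolves under that policy averaged over $i$. The probability of a displayed state is $1/S$ times the probability of its template state, and data probabilities scale by the same factor. The averaged policy may be followed by either action at the current step. The template's concentrability bound therefore carries over.

By (T1), the optimal $Q$-function is still $f_\theta$, so we take $\mathcal F=\{f_{+1},f_{-1}\}$. By (T2), the backup of $f_{\theta'}$ is determined by $(\theta,\theta',\omega)$. We restrict $\omega$ to a list of $N=\lfloor N_G/4\rfloor$ keys, chosen below, and let $\mathcal G_h$ consist of the resulting backups. Then $|\mathcal G_h|\le4N\le N_G$.

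*Reduction to testing.* Draw $\theta$ and $\zeta$ uniformly, and draw $\omega$ uniformly from the list. Append one fresh initial state to the data. The learned policy's action at that state is a guess of $\theta$. By the performance-difference identity and (T1), the expected suboptimality is at least $\Delta/2$ times the probability that this guess is wrong. It is thus enough to show that the two laws of the extended data, given $\theta=\pm1$, are within total variation distance $1/2$.

There are at most $4nH+1$ indices, and they are distinct except with probability $1/10$. Condition on distinct indices. After averaging over $\zeta$, all bits $u\zeta_i$ are independent uniform noise. By (T3), so are the displayed $y$-bits of the next states and of the fresh initial state. We discard all of these bits.

*Choice of the keys.* For each tuple $j$, what remains is its visible part $o_j$ and the bit $b_j=y_j\omega_{i_j}$. Let $P_{\theta,\omega}$ be the joint law of these variables. Let $\bar P_\theta$ give the visible parts the same law, with independent uniform bits $b_j$. Then
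$$\Lambda_\omega:=\frac{dP_{\theta,\omega}}{d\bar P_\theta}=\prod_j\Big(1+b_j\,\omega_{i_j}\,\mathbb E[y_j\mid o_j]\Big).$$
The indices are distinct, so $\Lambda_\omega$ averages to $1$ pointwise over a uniform key. For each fixed key, (T4) gives
$$\mathbb E_{\bar P_\theta}\Lambda_\omega^2=\prod_h(1+\chi_h)^{2n}\le e^{\kappa_G/2}.$$
Draw the $N$ keys independently and uniformly. The Cauchy–Schwarz inequality and $N\ge e^{\kappa_G}/8$ give
$$\mathbb E\ \mathrm{TV}\Big(\frac1N\sum_{l=1}^NP_{\theta,\omega^l},\ \bar P_\theta\Big)\le\frac12\sqrt{\frac{e^{\kappa_G/2}}N}\le\sqrt2\,e^{-4}<0.03 .$$
Hence there is a fixed list for which these distances, averaged over the indices and summed over both $\theta$, total at most $0.06$.

By (T5), $\mathrm{TV}(\bar P_{+1},\bar P_{-1})\le1/4$. The distance between the two laws of the extended data is therefore at most $0.1+0.06+0.25<1/2$. $\square$

### D.2 The Template

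Fix an integer $J\ge1$ with $H\ge J+3$, and real numbers $K\ge4$, $\Delta\in(0,1/16]$ and $\phi\in(0,1/2]$. Set
$$\alpha=\frac1{4J},\qquad \gamma_k=\frac12(1-2\alpha)^{-(k-1)},\qquad \rho=\frac{1+\phi}K,\qquad q=\frac{1-\phi}{2K(1-\rho)}.$$
Then $\gamma_k\le1$ for $k\le J$, and $1/(4K)\le q\le1/5$. Let $\lambda$ be the law of $(y,u)$ under which $y$ is uniform and, independently, $u=+1$ with probability $\phi$.

To *exit with score* $b\in[-1,1]$ means to receive a Bernoulli reward of mean $(1+b)/2$ and move to an absorbing sink color. All other rewards are zero. Unless stated otherwise, each transition draws fresh uniform bits, and the behavior policy chooses a uniform action.

**Step 1: the root.** Initially, $y$ is uniform and, independently, $u=+1$ with probability $\rho$. Action 0 exits with score $0$. Action 1 leads to a color called the block, as follows.

- If $u=-1$, the new bits are $(-1,-1)$. The behavior policy plays action 1 with probability $q$.
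- If $u=+1$, the new bits follow $\lambda$ conditioned on differing from $(-1,-1)$. The behavior policy plays action 1 with probability $1/2$.

With these choices, the behavior policy reaches the block with bits $(y,u)$ with probability exactly $\lambda(y,u)/K$.

**Step 2: the block.** Both actions have the same effect. There are two gate colors, indexed by $s\in\{\pm1\}$. They are entered with probabilities
$$p_+=\frac{1+u}8+2(1+y)\Delta,\qquad p_-=\frac{1+u}8 .$$
Otherwise the process exits with score $-y\theta\Delta/(1-p_+-p_-)$. This is a valid score because $p_++p_-\le3/4$. The states with $u=+1$ are the noisy states mentioned in Section 5.2.

**Step 3: gate $s$.** Action 0 exits with score $-1$. Action 1 leads to the chain color $(1,s)$. The behavior policy plays action 1 with probability $1/K$.

**Step $3+k$: chain color $(k,s)$, for $1\le k\le J$.** Action 0 exits with score $-1$. For $k=J$, action 1 exits with score $\theta s\gamma_J$. For $k<J$, there are two cases.

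- If $y=-1$, action 1 exits with score $\theta s\gamma_k$. The behavior policy plays it with probability $\alpha$.
- If $y=+1$, action 1 exits with score $-\theta s\gamma_k$ with probability $\alpha/(1-\alpha)$, and otherwise leads to $(k+1,s)$. The behavior policy plays it with probability $1-\alpha$.

**Lemma 6.** This template satisfies (T1)–(T3), and Part 1 of Assumption 3 holds with constant $11KJ$. Moreover, $\chi_2\le21\Delta^2/(K\phi)$, and $\mathrm{TV}_h=0$ for $h\ne J+3$. If $\phi\ge2\Delta$, then also
$$\sum_{h\ne2}\chi_h\le\frac{3\phi}{K^2},\qquad \mathrm{TV}_{J+3}\le\frac{3\phi}{K^2}\,2^{-J}.$$

**Proof.** *Values and backups.* Every path exits exactly once. We can therefore write values outside the sink as $(1+\text{score})/2$. Let $f_\theta$ vanish on the sink and have the following scores.

| Color | Action 0 | Action 1 |
|---|---|---|
| root | $0$ | $\theta\Delta$ |
| block | $\theta\Delta$ | $\theta\Delta$ |
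| gate $s$ | $-1$ | $\theta s/2$ |
| chain $(k,s)$ | $-1$ | $\theta s\gamma_k$ |

Action 1 is greedy at the gates and along the chain. At a chain state with $k<J$ and $y=+1$, the Bellman equation holds because
$$\frac{1-2\alpha}{1-\alpha}\,\gamma_{k+1}-\frac\alpha{1-\alpha}\,\gamma_k=\gamma_k .$$
At the block, the backup of $f_{\theta'}$ in $M_\theta$ has score
$$\frac{\theta'}2(p_+-p_-)-y\theta\Delta=\theta'(1+y)\Delta-y\theta\Delta .$$
This does not depend on $u$, and it equals $\theta\Delta$ when $\theta'=\theta$. The remaining Bellman equations are immediate. Outside the block, the law of $(r,c')$ given the state and action does not depend on $u$. This proves (T1) and (T2).

Property (T3) holds for transitions into the block because $y$ is uniform under $\lambda$ and the root's bit $y$ affects nothing. All other transitions draw fresh bits.

*Coverage.* For each state, we bound the ratio between its largest reaching probability and its behavior probability. We then divide by the smallest behavior action probability at that state.

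| State | Reaching ratio at most | Action probability at least |
|---|---|---|
| root | $1$ | $1/(4K)$ |
| block, bits $(-1,-1)$ | $4K$ | $1/2$ |
| block, other bits | $2$ | $1/2$ |
| gate | $2$ | $1/K$ |
| chain $(k,s)$ | $2K(1-\alpha)^{-(k-1)}\le8K/3$ | $1/(4J)$ |
| sink | $4/3$ | $1/2$ |

The gate row uses that $p_+=p_-=0$ at bits $(-1,-1)$. The sink row uses that the behavior policy exits at the root with probability $1-1/K\ge3/4$. Every resulting quotient is at most $11KJ$.

*Information at the block.* In the data, $y$ is uniform and independent of $u$. Given $y$, each visible outcome has probability of the form $A+yB$, as follows.

| Outcome | $A$ | $B$ |
|---|---|---|
| gate $+1$ | $\phi/4+2\Delta$ | $2\Delta$ |
| gate $-1$ | $\phi/4$ | $0$ |
| exit with reward $r$ | $(1-\phi/2-2\Delta)/2$ | $-\Delta-(2r-1)\theta\Delta/2$ |

The values of $A$ do not depend on $\theta$, so $\mathrm{TV}_2=0$. Also $\mathbb E[y\mid o]=B/A$, and $A\ge1/4$ for both exits. The block has data mass $1/K$, so
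$$\chi_2=\frac1K\sum\frac{B^2}A\le\frac1K\Big(\frac{16\Delta^2}\phi+10\Delta^2\Big)\le\frac{21\Delta^2}{K\phi}.$$

*Information elsewhere.* Only rewards depend on $\theta$. At the root, the gates and the sink, the visible part is independent of $y$ and has the same law for both $\theta$.

At a chain color with $k<J$, the two ways of exiting under action 1 each have conditional probability $\alpha/2$. Their scores are opposite, so the visible reward after such an exit is a fair coin. Hence $\mathrm{TV}_h=0$ except at $h=J+3$.

If $\phi\ge2\Delta$, the chain at $k=1$ has total data mass $(\phi/2+2\Delta)/K^2\le3\phi/(2K^2)$. Each further step multiplies this mass by $(1-2\alpha)/2\le1/2$. At each chain step, both $\chi_h$ and $\mathrm{TV}_h$ are at most this mass. The last two bounds follow. $\square$

### D.3 Proof of Theorem 3

**The critic term.** Use the template with $J=\lceil\log_2\kappa_G\rceil$, $K=C/(11J)\ge4$, and
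$$\Delta=\frac1{96}\min\Big\{1,\sqrt{\frac{K\kappa_G}n},\frac{K^{3/2}\kappa_G}n\Big\},\qquad \phi=\min\Big\{\frac12,\ \Delta\sqrt K\Big\}.$$
Then $\phi\ge2\Delta$ and $\phi^2\le K\Delta^2$. Consequently,
$$\frac\phi{K^2}\le\frac{\Delta^2}{K\phi}=\max\Big\{\frac{2\Delta^2}K,\ \frac\Delta{K^{3/2}}\Big\}\le\frac{\kappa_G}{96n}.$$
Lemma 6 now gives
$$2n\sum_h\chi_h\le2n\cdot24\cdot\frac{\kappa_G}{96n}=\frac{\kappa_G}2,\qquad 2n\sum_h\mathrm{TV}_h\le\frac{\kappa_G2^{-J}}{16}\le\frac1{16}.$$
Thus (T4) and (T5) hold. The data come from a behavior policy, so both parts of Assumption 3 hold with constant $11KJ=C$. Lemma 5 gives $\mathfrak R\ge\Delta/8$, as claimed.

**The candidate term.** Let $d=\lfloor\log_2N_F\rfloor$ and $\Delta=\frac18\min\{1,\sqrt{dC/n}\}$. The initial state $x$ is uniform on $\{1,\dots,d\}$. For $\theta\in\{\pm1\}^d$, action 0 gives a Bernoulli reward of mean $1/2$, and action 1 gives one of mean $1/2+\theta_x\Delta$. The process then enters a sink. The behavior policy plays action 1 with probability $1/C$ at the first step, and it is uniform afterwards.

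Let $\mathcal F$ consist of the $2^d$ optimal $Q$-functions. Let $\mathcal G_1$ consist of their first components, and let $\mathcal G_h=\{0\}$ for $h>1$. All assumptions hold with $\xi=0$.

Flipping one coordinate of $\theta$ changes the law of the data by a Kullback–Leibler divergence of at most
$$\frac{2n}{dC}\cdot16\Delta^2\le\frac12 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Under a uniform $\theta$, any learned policy therefore takes the wrong action at each initial state with probability at least $1/4$. Hence $\mathfrak R\ge\Delta/4$, and $d\gtrsim\kappa_F$ finishes the proof. $\square$

### D.4 Proof of Proposition 1

Use the template with
$$J=1,\qquad K=\frac C8,\qquad \phi=\frac12,\qquad \Delta=\frac1{16}\min\Big\{1,\sqrt{\frac{K\kappa_G}n}\Big\}.$$
Keep the data distributions $\mu_1$ and $\mu_2$. Change the initial distribution so that $u=-1$ surely and $y$ is uniform. For $h\ge3$, let $\mu_h$ be uniform on the state-action pairs of the sink.

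Only the block state with bits $(-1,-1)$ is now reachable, so no policy reaches a gate. The density ratios are at most $4K$ at the root, $8K$ at the block, and $8/3$ at the sink. Part 1 of Assumption 3 therefore holds.

Properties (T1)–(T3) are unchanged, and every $\mathrm{TV}_h$ is zero. Only $\chi_2$ is nonzero, and
$$2n\chi_2\le\frac{84n\Delta^2}K\le\frac{\kappa_G}2 .$$
Lemma 5 gives risk at least $\Delta/8$. $\square$

## Appendix E. Proof of Theorem 1 and the Corollaries

**Proof of Theorem 1.** Take a uniform prior and $\delta=1$. Realizability gives $\ell\le\kappa_F+\iota\lesssim\iota\kappa_F$, and $N_F\le N_G$ gives $\kappa\lesssim\iota\kappa_G$. The two expectation bounds of Theorem 2, together with $\mathrm{Sub}\le1$, imply $\mathfrak R\lesssim H^2\iota\varrho$. Averaging the two bounds of Theorem 3 and substituting $K=C/(11J)$ gives $\mathfrak R\gtrsim J^{-3/2}\varrho$. $\square$

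**Proof of Corollary 1.** By a volume argument, the $[0,2]$-valued functions in a $d$-dimensional space have a sup-norm $1/n$-net of size at most $(1+4n)^d\le(5n)^d$. Use this net as $\mathcal G_h$. Then apply (5.2) in expectation with $\xi=1/n$ and $\ell\le\ln N+\iota$. $\square$

**Proof of Corollary 2.** Let $\mathcal F\subseteq\mathcal Q$ be an $\epsilon$-net with $\epsilon=n^{-1/(2+a)}$, and use the uniform prior. Let $\mathcal G_h\subseteq\mathcal K_h$ be a $\xi$-net with $\xi=n^{-1/(1+b)}$.

Backups are nonexpansive in the sup norm, so the net point closest to $Q^*$ has Bellman error at most $4\epsilon^2$. Hence
$$\frac\ell n=O\big(n^{-2/(2+a)}\big),\qquad \frac{\kappa_G}n+\xi=O\big(n^{-1/(1+b)}\big).$$
The claim follows from (5.2) in expectation. $\square$
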